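\documentclass[a4paper,10pt]{article}
\usepackage{mathtools,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{SmoothI Revisited: A Short Proof of the Error Bound\\ for Smooth Rank Indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The SmoothI operator of Thonet, Cinar, Gaussier, Li and Renders replaces the rank indicators of a list of documents by recursively defined softmax distributions. Its main guarantee is an explicit error bound, exponentially small in the inverse temperature, for which its authors sketched a proof. We give a short, complete proof under the same hypothesis and with the same constants. The idea is to compare each document with its neighbor in the list instead of with the best remaining document. One estimate on consecutive gaps and one summation then suffice. The summation also justifies the stated prefactor when the list is longer than the cutoff rank, a case that the last step of the original sketch does not cover.
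\end{abstract}

\section{Introduction}
\label{sec:intro}

Information retrieval (IR) metrics depend on the scores of documents only through their order, and so provide no useful gradient for training a ranking model. One remedy is to optimize a surrogate loss. Another is to smooth the metric itself, in which case one needs to know how much the smoothing changes its value.

Thonet et al.~\cite{Thonet2021,Thonet2022} took the second route with SmoothI, a differentiable approximation of the indicator that document $j$ has rank $r$. Their main result \cite[Th.~2]{Thonet2021} bounds the error on the first $K$ ranks of a list of $N$ documents by $(K-1)e^{-\alpha\Delta}$, where $\alpha$ is a sufficiently large inverse temperature and $\Delta$ is explicit. Their proof sketch measures every document against the one that should win at rank $r$. This calls for separate estimates above and below rank $r$, and leaves $N-1$ error terms to add up.

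We measure each document against a neighbor instead. This has three benefits:
\begin{itemize}
    \item A single gap estimate is needed. For the documents that have already been ranked, a sign is enough.
    \item The error terms add up in one line, because a softmax has total mass one. The prefactor $K-1$ comes out directly, whatever the length of the list.
    \item All documents are covered at once, so the convergence theorem \cite[Th.~1]{Thonet2021} and the bounds on IR metrics follow with no further induction.
\end{itemize}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:smoothI} contains the proof and compares it with the original one. Section~\ref{sec:metrics} draws the consequences for IR metrics, Section~\ref{sec:relwork} reviews earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

As in \cite{Thonet2021}, we consider $N \ge 2$ documents with strictly positive, distinct scores. Nothing below depends on how the documents are labeled, so we number them in such a way that $S_1 > \dots > S_N > 0$. The smallest score and the smallest ratio of a score to a lower one are then:
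\[
S_{\min} = S_N, \qquad \beta = \min_{1 \le j < N} \frac{S_j}{S_{j+1}} > 1,
\]
and the rank indicator $I^r_j$ equals $1$ if $j = r$ and $0$ otherwise.

Any probability vector $(p_1, \ldots, p_N)$ has $p_j \le 1 - p_r$ for $j \ne r$. Its distance to the indicators of rank $r$ is therefore given by a single entry:
\begin{equation}\label{eq:oneentry}
\max_{1 \le j \le N} |I^r_j - p_j| = 1 - p_r.
\end{equation}

\section{Smooth Rank Indicators}
\label{sec:smoothI}

\subsection{SmoothI: Definition and Convergence}

Let $\alpha > 0$ and $\delta \in (0, 0.5)$. For $1 \le r, j \le N$, the smooth rank indicators of \cite{Thonet2021} are defined recursively by:
\begin{equation}\label{eq:defI}
I^{r,\alpha}_j = \frac{e^{\alpha A^r_j}}{\sum_{j'=1}^N e^{\alpha A^r_{j'}}},
\qquad
A^r_j = S_j \prod_{l=1}^{r-1} \bigl(1 - I^{l,\alpha}_j - \delta\bigr),
\end{equation}
where an empty product equals $1$. The first guarantee is qualitative.

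\begin{theorem}[{\cite[Th.~1]{Thonet2021}}]\label{th:limit}
For all $1 \le r, j \le N$, the function $I^{r,\alpha}_j$ is differentiable in the scores and tends to $I^r_j$ as $\alpha \to +\infty$.
\end{theorem}

\begin{proof}
Eq.~\ref{eq:defI} composes differentiable functions, and its denominators are positive. The limit follows from the case $K = N$ of Th.~\ref{th:quality}, which is proved independently below.
\end{proof}

\subsection{Quality of the Approximation}

We now come to the main theorem. It is stated in \cite{Thonet2021} for $j \le K$, and we prove it for all $j \le N$. The restriction $K \ge 2$ is implicit there, since $c$ and $\log(K-1)$ are undefined for $K = 1$.

\begin{theorem}[{\cite[Th.~2]{Thonet2021}}]\label{th:quality}
Let $2 \le K \le N$, $c = \bigl(\frac{\beta+1}{2}\bigr)^{\frac{1}{K-1}}$ and $\gamma = \min\bigl\{\delta,\, 0.5 - \delta,\, (1-\delta)\frac{c-1}{c+1}\bigr\}$. Suppose that:
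\[
\textnormal{(C1)} \quad \alpha > \frac{\log(K-1) - \log\gamma}{\Delta},
\qquad \text{where } \Delta = \frac{S_{\min}}{2^{K-1}} \min\Bigl\{1, \frac{\beta-1}{2}\Bigr\}.
\]
Then, for all $1 \le r \le K$ and $1 \le j \le N$:
\[
|I^r_j - I^{r,\alpha}_j| \le \epsilon_\alpha, \qquad \text{where } \epsilon_\alpha = (K-1)\,e^{-\alpha\Delta}.
\]
\end{theorem}

\begin{proof}
Condition (C1) says that $\epsilon_\alpha < \gamma$. With $u = 1 - \delta - \gamma$, the three terms defining $\gamma$ give, in order, $\gamma \le \delta$, $u \ge \frac12$ and $cu \ge 1 - \delta$.

Fix $r \le K$ and assume the bound at all ranks $l < r$ (nothing is assumed if $r = 1$). Write $A_j = A^r_j$ and $p_j = I^{r,\alpha}_j$, and set $S_{N+1} = A_{N+1} = 0$. By assumption, the factor $1 - I^{l,\alpha}_j - \delta$ of $A_j$ is negative if $l = j$ and lies in $[u, cu]$ otherwise. For $j < r$ exactly one factor is negative, so $A_j < 0$. For $r \le j \le N$ none is, and $c^{r-1} \le \frac{\beta+1}{2}$ gives:
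\begin{equation}\label{eq:gap}
A_j - A_{j+1} \;\ge\; u^{r-1} \Bigl(S_j - \frac{\beta+1}{2}\, S_{j+1}\Bigr) \;\ge\; \Delta,
\end{equation}
because the bracket is at least $\frac{\beta-1}{2} S_{\min}$ if $j < N$ and equals $S_{\min}$ if $j = N$.

Hence $p_j \le e^{-\alpha\Delta} p_{j-1}$ for $j > r$. Likewise $p_j \le e^{-\alpha\Delta} p_N$ for $j < r$, as $A_j < 0$ and $A_N \ge \Delta$. Adding these inequalities yields:
\begin{equation}\label{eq:sum}
1 - p_r \;\le\; e^{-\alpha\Delta} \Bigl(\,\sum_{j=r}^{N-1} p_j + (r-1)\,p_N\Bigr) \;\le\; (K-1)\,e^{-\alpha\Delta},
\end{equation}
since the $p_j$ sum to $1$ and none is counted more than $K-1$ times. By Eq.~\ref{eq:oneentry}, this is the bound at rank $r$.
\end{proof}

\noindent The inequality $u \ge \frac12$ serves only to bound $u^{r-1}$ from below, as $u \ge 1 - 2\delta > 0$ in any case. The same proof therefore works with $u^{K-1}$ in place of $2^{-(K-1)}$ in $\Delta$, and the term $0.5 - \delta$ can then be dropped from $\gamma$. For the value $\delta = 0.1$ used in the experiments of \cite{Thonet2021}, this multiplies the exponent by at least $1.6^{K-1}$.

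Eq.~\ref{eq:sum} bounds the total misplaced mass. It thus gives \cite[Cor.~1]{Thonet2021} with the factor $\sum_j |b_j|$ replaced by the range of the $b_j$, which is never larger.

\begin{corollary}\label{cor:lip}
Under the hypotheses of Th.~\ref{th:quality}, let $a_1, \ldots, a_K$ and $b_1, \ldots, b_N$ be real numbers, and let $g$ be $\ell$-Lipschitz on $[\min_j b_j, \max_j b_j]$. Then:
\[
\Bigl| \sum_{r=1}^K a_r\, g\Bigl(\sum_j b_j I^r_j\Bigr) - \sum_{r=1}^K a_r\, g\Bigl(\sum_j b_j I^{r,\alpha}_j\Bigr) \Bigr|
\le \Bigl(\sum_{r=1}^K |a_r|\Bigr) \bigl(\max_j b_j - \min_j b_j\bigr)\, \ell\, \epsilon_\alpha.
\]
\end{corollary}

\begin{proof}
At rank $r$, both arguments of $g$ are convex combinations of the $b_j$. Their difference is $\sum_{j \ne r} (b_r - b_j) I^{r,\alpha}_j$, and $\sum_{j \ne r} I^{r,\alpha}_j \le \epsilon_\alpha$.
\end{proof}

\subsection{Comparison to the Original Argument}

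The induction on the rank, the factor-by-factor bounds on the products and the choice of $c$ and $\gamma$ all come from \cite{Thonet2021}. From there, the original sketch derives two different upper bounds on $A_j - A_r$, one for $j < r$ and one for $j > r$. It reduces each of them to a common margin through auxiliary inequalities, and then estimates the softmax quotient for $j \ne r$ and for $j = r$. Rank $1$ is a separate case, and Th.~\ref{th:limit} has an induction of its own.

In our proof, the bound for $j < r$ is replaced by a sign, and Eq.~\ref{eq:gap} is the only gap estimate. The two terms of the minimum in $\Delta$ correspond to the gap between the last document and zero, and to the gap between two consecutive documents. The denominator of the softmax is never estimated, since it cancels in the ratio of any two entries.

Comparing neighbors also supplies a step that the sketch lacks. At rank $r = K$, the sketch arrives at $A_r - A_j \ge \Delta$ for all $j \ne r$. From this alone, the best possible conclusion is:
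\[
1 - p_r \le \frac{(N-1)\,e^{-\alpha\Delta}}{1 + (N-1)\,e^{-\alpha\Delta}},
\]
with equality when all these differences equal $\Delta$. This is enough if $N = K$. If $N > K$, however, the right-hand side exceeds $\epsilon_\alpha$ for all large $\alpha$, so a further argument would be required. Eq.~\ref{eq:sum} makes no distinction between the two situations.

\section{Application to IR Metrics}
\label{sec:metrics}

Fix a query and let $R_j \ge 0$ be the relevance of document $j$. The smoothed metrics of \cite{Thonet2021} replace the relevance $R_r$ found at rank $r$ by $R^\alpha_r = \sum_j R_j I^{r,\alpha}_j$, and keep the normalizing constants. We assume (C1) throughout.

For binary relevance, Corollary~\ref{cor:lip} applied to the precision $\mbox{P@}K = \frac1K \sum_{r=1}^K R_r$ gives:
\[
|\mbox{P@}K - \mbox{P@}K^\alpha| \le \epsilon_\alpha.
\]
The corresponding bound in \cite{Thonet2021} carries an extra factor, the number $m$ of relevant documents. For the average precision $\mbox{AP} = \frac1m \sum_{r=1}^N R_r\, \mbox{P@}r$, with $m \ge 1$, take $K = N$. As $0 \le \mbox{P@}r^\alpha \le 1$, smoothing changes the $r^{th}$ summand by at most $(R_r + 1)\epsilon_\alpha$, so that:
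\[
|\mbox{AP} - \mbox{AP}^\alpha| \le \Bigl(1 + \frac{N}{m}\Bigr) \epsilon_\alpha.
\]
Lastly, for relevance grades in $[0, M]$, let $\mbox{NDCG@}K = \frac1Z \sum_{r=1}^K \frac{2^{R_r} - 1}{\log_2(r+1)}$, with normalizing constant $Z > 0$. Corollary~\ref{cor:lip} with $g(x) = 2^x - 1$ gives:
\[
|\mbox{NDCG@}K - \mbox{NDCG@}K^\alpha| \le \frac{M\, 2^M \log 2}{Z} \Bigl(\sum_{r=1}^K \frac{1}{\log_2(r+1)}\Bigr) \epsilon_\alpha.
\]
Bounds for a collection follow by averaging over its queries.

\section{Related Work}
\label{sec:relwork}

Several relaxations of ranking come with convergence guarantees. \textbf{Approx} \cite{Qin2010} smooths the position of a document by a sum of sigmoids, and its authors analyze the accuracy of the resulting metrics. \textbf{NeuralSort} \cite{Grover2019} and \textbf{SoftSort} \cite{Prillo2020} obtain each row of a relaxed permutation matrix as the softmax of an explicit function of the scores, so that errors do not pass from one rank to the next. SoftSort admits particularly short proofs, but these concern a different operator. A recursive softmax was proposed earlier by Pl\"otz and Roth \cite{Plotz2018}, who argue by induction, without a rate, for its convergence. It was then used for subset sampling in \cite{Xie2019}.

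The closest work is of course \textbf{SmoothI} \cite{Thonet2021}, to which Ths.~\ref{th:limit} and~\ref{th:quality} are due. Our comparison refers to that text; we have not examined the proofs accompanying its conference version \cite{Thonet2022}. We know of no proof of Th.~\ref{th:quality} by other authors.

The usual softmax tail bound compares every entry with the largest one and pays a factor $N-1$ (see, \textit{e.g.}, \cite[Lemma~4.1]{Rastegar2026}). The device that replaces it in Eq.~\ref{eq:sum} is classical as well. To show that a set of outcomes is unlikely, one maps each of them to a much likelier outcome and bounds the number of preimages, as in the Peierls argument of statistical mechanics \cite{Peierls1936}. For $r = 1$, this is the familiar shift that sums a geometric series. What we add is its use for SmoothI, with the map that sends $j$ to $j - 1$ if $j > r$ and to $N$ if $j < r$.

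\section{Conclusion}
\label{sec:conclusion}

The error bound for SmoothI rests on one observation: at rank $r$, every document other than the correct one is outweighed, by a factor of at least $e^{\alpha\Delta}$, by its predecessor or by the last document of the list. Summing over the documents proves the theorem with its original constants for lists of any length. Convergence and the guarantees on P@$K$, average precision and NDCG@$K$ are direct consequences.

\end{document}
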